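# Optimal Eviction for Caches with Expiring Files: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shukla and Abouzeid study a finite cache with Poisson requests, exponential retention times and optional eviction. Their main theorem asserts that evicting a file with the least product of request probability and miss cost is optimal for every horizon. We show that this is false, even for two files with optimized retention times, so it has no proof at full strength. We then give a short proof of a corrected theorem. It recovers the original conclusion, for every cache size and horizon, when the mean retention times are a finite positive solution of their retention problem and fetch delay is nondecreasing in popularity. Equal delays are a special case. For arbitrary positive parameters, the rule with a fixed tie-breaking order has at most twice the optimal expected cost, and the factor two cannot be lowered.

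## I. Introduction

Writing a file to flash memory with a short retention time reduces wear, but the file may expire before its next request. Shukla and Abouzeid [1] treat this trade-off in two stages. They choose retention times as if the cache were unlimited, and then choose evictions for a finite cache through a Markov Decision Process (MDP). Their main result [1, Theorem 2] is that one should evict a file minimizing $p_mc_m$, its request probability times its miss cost. We call this the *least-index rule*. Throughout, we examine the arXiv text [1]; the work also has a journal version [2].

The aim of this paper is a simpler proof of that result. This aim cannot be met for the statement as given, because the statement is false.

The first contribution (Section III) is a counterexample with ZipF popularities, quadratic damage, unequal fetch delays and optimized retention times. The rule is strictly suboptimal there for every horizon $T\ge2$ and for the average cost.

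The second contribution (Section IV) is a short proof of a corrected theorem, which gives an explicit condition on two files under which one should be evicted before the other. The proof needs one bound on the value of a cached file and a comparison of four events. The condition gives optimality of the rule when the optimized mean retention times are finite and positive and delay is nondecreasing in popularity. This delay assumption covers the unit delays used in the numerical studies of [1].

The third contribution (Section V) needs no relation among the parameters. With ties broken in a fixed order, the rule is within a factor of two of the online optimum, and no smaller factor holds for all instances.

## II. Preliminaries

This section fixes the model, which is that of [1, Sections IV–V], and relates our arguments to earlier work.

### A. Model assumptions

A cache holds at most $B\ge1$ files from a finite set $M$. File $m$ has request rate $\lambda_m$, expiry rate $\mu_m$ and miss cost $c_m$, all finite and positive. Put

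$$p_m=\frac{\lambda_m}{\sum_j\lambda_j},\qquad \nu=\sum_m(\lambda_m+\mu_m),\qquad w_m=\lambda_mc_m .$$

We call $w_m$ the *index* of $m$; it is proportional to $p_mc_m$. We write $w(X)=\sum_{m\in X}w_m$, $X+m=X\cup\{m\}$ and $X-m=X\setminus\{m\}$.

After uniformization the events are independent. Each is a request for $m$ with probability $\lambda_m/\nu$, or an expiry of $m$ with probability $\mu_m/\nu$. They act on the cache $S$ as follows.

- An expiry of $m$ is free and leaves $S-m$.
- A request for $r\in S$ is free and leaves $S$.
- A request for $r\notin S$ costs $c_r$. It leaves $S+r$ if $|S|<B$. Otherwise the policy evicts one file from $S+r$, possibly $r$ itself.

Policies do not see future events. Let $W_T(S)$ be the least expected cost of $T$ events starting from $S$, so $W_0=0$. For the horizon $[0,T]$, an eviction $u$ at time $0$ is optimal exactly when it minimizes $W_T(S+r-u)$. Thus [1, Theorem 2] asserts that a minimizer of $w_u$ over $S+r$ always minimizes $W_T(S+r-u)$.

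### B. Miss costs and retention times

Let $\delta_m>0$ be the fetch delay of $m$ and $\theta_m=1/\mu_m$ its mean retention time. The damage function is a nonzero polynomial $f(x)=\sum_{k\ge1}a_kx^k$ with $a_k\ge0$. One write causes expected damage $g(\theta_m)$, where $g(\theta)=\sum_ka_k\,k!\,\theta^k$. The miss cost in [1] is delay plus damage:

$$c_m=\delta_m+g(\theta_m).\tag{1}$$

With $q_m=\lambda_m/(\lambda_m+\mu_m)$, the retention problem is

$$\text{minimize }\sum_m q_mG(\theta_m)\quad\text{subject to}\quad\sum_mp_m\delta_m(1-q_m)\le\Delta.\tag{2}$$

Formulation (3) of [1] has $G(\theta)=g(\theta)/\theta$. Its formulation (7) has $G=g$, because a factor $\mu_m$ is lost between the two. Our results hold for both choices. Define

$$\phi(\lambda,\theta)=\frac{G(\theta)+\theta G'(\theta)}{\lambda}+\theta^2G'(\theta).$$

For $\lambda,\theta>0$, this function is positive, strictly decreasing in $\lambda$ and nondecreasing in $\theta$.

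**Lemma 1.** *A vector $\theta\in(0,\infty)^M$ solves (2) if and only if the constraint is tight and $\phi(\lambda_m,\theta_m)/\delta_m$ is the same for all $m$.*

The proof is in Appendix A.

### C. Relation to earlier work

The least-index rule is due to Bahat and Makowski [3], who proved that it minimizes the average cost when files never expire. Comparing two evictions by induction on the horizon is the approach of [1], which builds on [3]. Carrying an auxiliary inequality through such an induction is a standard method, surveyed by Koole [4]. What we add is the bound suited to expiring files and the condition it leads to.

Section V combines two known comparisons. In a model with freshness deadlines, Poojary, Moharir and Jagannathan [5] observe that a popularity-based policy serves the most popular files as well as an unlimited cache does. The best static cache is a standard benchmark; see, for example, [6]. None of these results is assumed in our proofs.

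## III. The Least-Index Rule Is Not Always Optimal

The index measures what a file saves per unit time, but not how long the file stays. This section turns that observation into a counterexample.

### A. A two-file instance

**Example 1.** Take $B=1$ and the following two files, whose popularities are ZipF with exponent $1$.

| File $m$ | $\lambda_m$ | $\mu_m$ | $c_m$ | $w_m$ |
|---|---|---|---|---|
| 1 | $1$ | $1/3$ | $81$ | $81$ |
| 2 | $1/2$ | $1/4$ | $160$ | $80$ |

The rule always evicts file 2.

**Theorem 1.** *For either choice of $G$, Example 1 arises from (1) and a solution of (2), with a quadratic damage function and unequal delays. For every $T\ge2$, its only optimal eviction is file 1. The least-index rule is also strictly suboptimal in it for the long-run average cost.*

The proof is in Appendix B. For $T=1$, the only optimal eviction is file 2. Hence no other horizon-independent index can be optimal for all instances and horizons either.

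### B. Where the earlier argument fails

Two steps of [1, Appendix C] are invalid. The first induction infers $p_u\ge p_v$ from $p_uc_u\ge p_vc_v$. The base case of the second induction cancels the cost caused by an expiry between two caches, although that cost arises only in a cache holding the expiring file.

The Bellman equations printed in [1] also charge each miss twice and split the minimization in two. Taking them literally does not restore the claim. In their notation, Example 1 gives

$$\frac{\mathbb E\,V_1(\{1\},0,D^*)}{\mathbb E\,V_1(\{2\},0,D^*)}=\frac{4\cdot161+3\cdot80}{4\cdot81+3\cdot161}=\frac{884}{807}>1,$$

so their second minimization also evicts file 1.

*Remark.* The offline result [1, Theorem 1] fails as well. It claims that Farthest-in-Future, with each copy retained only through its last use, has the least damage among schedules with the fewest misses. Start with an empty cache of size 2 and request $a,x,b,c,a,b$, writing every missed file. That policy has five misses, with retentions $5,1,1,1,1$. Evicting $x,a,c$ in slots $3,4,5$ also gives five misses, with retentions $1,1,4,1,1$. For $f(R)=R^2$ the damages are $29$ and $20$.

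## IV. Optimal Eviction for a Finite Capacity Cache

We now state the corrected theorem and apply it to optimized retention times.

### A. The value of a cached file

For any $X\subseteq M$ and $v\in M$, define

$$F_T(X)=\min\{W_T(S):S\subseteq X,\ |S|\le B\},\qquad h_v=\frac{w_v}{\lambda_v+\mu_v}.$$

The function $F_T$ lets us treat hits, misses, full caches and partly empty caches in one formula. The number $h_v$ is $c_v$ times the probability that $v$ is requested before it expires.

**Lemma 2.** *For all $T\ge0$ and $|S|\le B$,*

$$\nu\,W_{T+1}(S)=w(M\setminus S)+\sum_m\big[\lambda_mF_T(S+m)+\mu_mF_T(S-m)\big].\tag{3}$$

*For all $X\subseteq M$ and $v\notin X$,*

$$0\le F_T(X)-F_T(X+v)\le h_v.\tag{4}$$

The proof is in Appendix C.

### B. The corrected eviction theorem

Write $x^+=\max(x,0)$ and set

$$\gamma(u,v)=w_u-w_v-h_v\big[(\lambda_u-\lambda_v)^++(\mu_u-\mu_v)^+\big].$$

This is the difference of the indices, less two corrections. A file that is requested more often returns sooner when a slot becomes free. A file that expires faster is useful for less time. Both effects reduce the benefit of keeping it now.

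**Theorem 2.** *Let $|S|=B$, $r\notin S$ and $T\ge1$. If $u,v\in S+r$ and $\gamma(u,v)\ge0$, then*

$$W_T(S+r-u)-W_T(S+r-v)\ge\gamma(u,v)/\nu .$$

*In particular, if $\gamma(u,v)\ge0$ for all $u\in S+r$, then $v$ has the least index and evicting it is optimal for every horizon.*

The proof is in Appendix C.

### C. Optimized retention times

**Theorem 3.** *Let $\theta\in(0,\infty)^M$ solve (2), for either choice of $G$. Let the costs be given by (1), or by $c_m=g(\theta_m)$. Suppose that $\lambda_u>\lambda_v$ implies $\delta_u\ge\delta_v$, as happens when all delays are equal. Then, for every $B$, every $T\ge1$ and every miss $r$ at a full cache $S$, the optimal evictions are exactly the files in*

$$\arg\min_{u\in S+r}p_uc_u .$$

The proof is in Appendix D. Under these assumptions, the rule with any tie-breaking is therefore optimal for every finite horizon, and hence for the average cost. Theorem 1 shows that, with costs (1), the assumption on delays cannot simply be dropped.

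### D. Sharpness of the condition

For pairs whose request and expiry rates are ordered the same way, the condition of Theorem 2 cannot be weakened. This includes pairs with equal expiry rates.

**Proposition 1.** *Suppose that $(\lambda_u-\lambda_v)(\mu_u-\mu_v)\ge0$ and $\gamma(u,v)<0$. Then there are a third file $z$ and a horizon for which, with $M=\{u,v,z\}$ and $B=2$, evicting $u$ is strictly better than evicting $v$.*

The proof is in Appendix E.

## V. The Gap Between the Rule and the Optimum

Outside the setting of Theorem 3 the rule may be suboptimal, but its loss is bounded.

**Theorem 4.** *Let the rates and costs be arbitrary positive numbers, and let the least-index rule break ties by a fixed order on $M$. For every capacity, initial state and horizon, its expected cost is at most twice the optimum. The same holds for the long-run average cost. No constant smaller than two is valid for all such instances.*

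The proof is in Appendix F. The instances that approach the factor two are not required to solve (2).

## VI. Conclusions

When files expire, evicting the file of least index is not optimal in general. It is optimal for finite positive optimized retention times if delay is nondecreasing in popularity. With fixed tie-breaking, it is always within a factor of two of the optimum. We leave open the exact pairwise condition when $(\lambda_u-\lambda_v)(\mu_u-\mu_v)<0$, and the worst loss of the rule when the retention times solve (2) with arbitrary delays.

## References

[1] S. Shukla and A. A. Abouzeid, "Optimal storage aware caching policies for content-centric clouds," arXiv:1606.06339, 2016.

[2] S. Shukla and A. A. Abouzeid, "Optimal device-aware caching," *IEEE Transactions on Mobile Computing*, 2017.

[3] O. Bahat and A. M. Makowski, "Optimal replacement policies for non-uniform cache objects with optional eviction," *Proc. IEEE INFOCOM*, 2003; also ISR TR 2002-28, University of Maryland.

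[4] G. Koole, "Monotonicity in Markov reward and decision chains: Theory and applications," *Foundations and Trends in Stochastic Systems*, vol. 1, no. 1, pp. 1–76, 2006.

[5] P. Poojary, S. Moharir and K. Jagannathan, "Caching under content freshness constraints," arXiv:1712.10041.

[6] P. R. Jelenković and A. Radovanović, "Asymptotic optimality of the static frequency caching in the presence of correlated requests," arXiv:0903.4898.

## Appendix A: Proof of Lemma 1

Use the variables $q_m$, so that $\theta_m=q_m/(\lambda_m(1-q_m))$ and the constraint is affine. Since $q_m\,d\theta_m/dq_m=\theta_m(1+\lambda_m\theta_m)$,

$$\frac{d}{dq_m}\big[q_mG(\theta_m)\big]=\lambda_m\phi(\lambda_m,\theta_m).$$

This derivative is nondecreasing in $q_m$, so the problem is convex. By the Karush–Kuhn–Tucker conditions, a feasible $q\in(0,1)^M$ is optimal exactly when there is an $\eta\ge0$ with $\lambda_m\phi(\lambda_m,\theta_m)=\eta\,p_m\delta_m$ for all $m$, and with the constraint tight if $\eta>0$. Since $\phi>0$, we must have $\eta>0$. As $p_m$ is proportional to $\lambda_m$, the lemma follows. ∎

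## Appendix B: Proof of Theorem 1

**The instance arises from (1) and (2).** Here $\theta=(3,4)$, $q=(3/4,2/3)$ and $p=(2/3,1/3)$. Choose the following data.

| $G$ | $f(x)$ | $(\phi(\lambda_m,\theta_m))_m$ | $\delta$ | $(g(\theta_m))_m$ |
|---|---|---|---|---|
| $g/\theta$ | $2x^2$ | $4\,(15,32)$ | $(45,96)$ | $(36,64)$ |
| $g$ | $\frac{18}5x^2$ | $\frac{36}5(81,224)$ | $\frac15(81,224)$ | $\frac15(324,576)$ |

In each row, set $\Delta=\delta_1/6+\delta_2/9$, which makes the constraint tight. By Lemma 1, $\theta$ solves (2). In both rows, (1) gives $c=(81,160)$.

**Finite horizons.** We have $\nu=25/12$. The two requests have probabilities $12/25$ and $6/25$, and the two expiries have probabilities $4/25$ and $3/25$. Put $b_i(T)=\nu[W_T(\emptyset)-W_T(\{i\})]$. An optimal eviction keeps the file with the larger $b_i(T)$.

Compare the caches $\emptyset$ and $\{i\}$ over one event, and let $j$ be the other file. Their expected immediate costs differ by $w_i/\nu$. An event concerning $i$ makes the caches equal, and an expiry of $j$ changes neither. A request for $j$ turns the first into $\{j\}$ and the second into the better of $\{i\}$ and $\{j\}$. Hence

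$$b_1(T+1)=81+\tfrac3{25}b_1(T)+\tfrac6{25}\big(b_1(T)-b_2(T)\big)^+,$$

$$b_2(T+1)=80+\tfrac4{25}b_2(T)+\tfrac{12}{25}\big(b_2(T)-b_1(T)\big)^+.$$

Thus $b(1)=(81,80)$ and $b(2)=(90.96,\,92.8)$. If $b_1(T)<92.5<b_2(T)$, then $b_1(T+1)<92.1$ and $b_2(T+1)>94.8$. By induction, $b_1(T)<b_2(T)$ for all $T\ge2$.

**Average cost.** Suppose a policy always keeps $i$ in preference to $j$. The balance equations of the three-state chain give the stationary probabilities

$$P(\{i\})=q_i,\qquad P(\{j\})=(1-q_i)\frac{\lambda_j}{\lambda_1+\lambda_2+\mu_j}.\tag{5}$$

The cost per unit time is $\sum_mw_m(1-P(\{m\}))$. The rule prefers file 1 and costs $81\cdot\frac14+80\cdot\frac{13}{14}>94$. Preferring file 2 costs $81\cdot\frac9{11}+80\cdot\frac13<93$. ∎

## Appendix C: Proofs of Lemma 2 and Theorem 2

Divide all rates by $\nu$, keeping the costs fixed. This preserves $W_T$, $F_T$, $h_v$ and $\gamma/\nu$, so we may assume $\nu=1$.

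**Proof of Lemma 2.** By definition, $F_T$ is nonincreasing under inclusion, which is the lower bound in (4). Suppose $W_T$ is also nonincreasing, as $W_0$ is. Then $F_T(X)=W_T(X)$ for $|X|\le B$, and $F_T(X)=\min_{u\in X}W_T(X-u)$ for $|X|=B+1$. Conditioning on the first event now gives (3). Its right side is nonincreasing in $S$, so (3) follows for all $T$ by induction.

The upper bound in (4) is trivial for $T=0$. Assume it for $T$, and take a set attaining $F_{T+1}(X+v)$. If this set omits $v$, then $F_{T+1}(X)=F_{T+1}(X+v)$. Otherwise it is $A+v$ with $A\subseteq X$. Subtract (3) for $A+v$ from (3) for $A$. The terms with $m=v$ cancel, so

$$F_{T+1}(X)-F_{T+1}(X+v)\le W_{T+1}(A)-W_{T+1}(A+v)\le w_v+(1-\lambda_v-\mu_v)h_v=h_v.\qquad∎$$

**Proof of Theorem 2.** Fix $u\ne v$ with $\gamma(u,v)\ge0$. We show by induction on $T$ that

$$F_T(X+u)\le F_T(X+v)\qquad\text{whenever }u,v\notin X.\tag{6}$$

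*The basis step.* Both sides vanish for $T=0$.

*The induction step.* Assume (6) for $T$. Take $A$ with $|A|<B$ and $u,v\notin A$, and put

$$a=F_T(A+u)-F_T(A+u+v),\qquad b=F_T(A)-F_T(A+v).$$

By (4), $a,b\in[0,h_v]$. Subtract (3) for $A+u$ from (3) for $A+v$. The immediate costs contribute $w_u-w_v$. The terms with $m\ne u,v$ are nonnegative by (6). Four terms remain, and the two inequalities among them are again (6).

| Event | Weight | Difference |
|---|---|---|
| request for $u$ | $\lambda_u$ | $F_T(A+u+v)-F_T(A+u)=-a$ |
| request for $v$ | $\lambda_v$ | $F_T(A+v)-F_T(A+u+v)\ge a$ |
| expiry of $u$ | $\mu_u$ | $F_T(A+v)-F_T(A)=-b$ |
| expiry of $v$ | $\mu_v$ | $F_T(A)-F_T(A+u)\ge b$ |

Therefore

$$W_{T+1}(A+v)-W_{T+1}(A+u)\ge w_u-w_v-(\lambda_u-\lambda_v)a-(\mu_u-\mu_v)b\ge\gamma(u,v)\ge0.\tag{7}$$

Now take a set attaining $F_{T+1}(X+v)$. If it contains $v$, replace $v$ by $u$; by (7), this does not increase $W_{T+1}$. In either case we have a subset of $X+u$, which proves (6) for $T+1$.

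So (7) holds for all $T\ge0$, and the theorem is its case $A=S+r-u-v$. ∎

## Appendix D: Proof of Theorem 3

By the assumption on delays, any two files can be labelled $u,v$ so that $\lambda_u\ge\lambda_v$ and $\delta_u\ge\delta_v$. If both are equalities, choose the labels so that $\theta_u\ge\theta_v$. If one is strict, then $\theta_u>\theta_v$, since otherwise

$$\phi(\lambda_u,\theta_u)/\delta_u<\phi(\lambda_v,\theta_v)/\delta_v,$$

contrary to Lemma 1. In both cases $\mu_u\le\mu_v$ and $c_u\ge c_v$. Hence $w_u\ge w_v$ and

$$\gamma(u,v)=\lambda_u(c_u-c_v)+(\lambda_u-\lambda_v)(c_v-h_v).$$

Since $h_v<c_v$, this is positive whenever $w_u>w_v$. If $w_u=w_v$, then $\lambda_u=\lambda_v$ and $c_u=c_v$. As $g$ is strictly increasing, this forces $\theta_u=\theta_v$, so $\gamma(u,v)=\gamma(v,u)=0$.

By Theorem 2, a file of smaller index is a strictly better eviction, and files of equal index are equally good. ∎

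## Appendix E: Proof of Proposition 1

If $\lambda_u\le\lambda_v$ and $\mu_u\le\mu_v$, then $\gamma(u,v)=w_u-w_v<0$. Since $W_1(S)=w(M\setminus S)/\nu$, the horizon $T=1$ works with any $z$.

Otherwise $\lambda_u\ge\lambda_v$ and $\mu_u\ge\mu_v$. Then $\gamma(u,v)=(\lambda_u+\mu_u)(h_u-h_v)$, so $h_u<h_v$. First let $z$ have request rate zero. It can then be evicted without loss, so $u$ and $v$ never compete for space. Holding $m\in\{u,v\}$ initially saves $c_m$ exactly when the first event concerning $m$ is a request within the horizon. Consequently

$$W_T(\{v,z\})-W_T(\{u,z\})\longrightarrow h_u-h_v<0\qquad(T\to\infty).$$

Fix a $T$ for which the difference is negative. By (3), it is continuous in the rates, so it stays negative for small $\lambda_z>0$. ∎

## Appendix F: Proof of Theorem 4

**The bound.** We may assume $|M|>B$, since otherwise nothing is evicted. Rank the files by decreasing index, resolving ties as the rule does, and let $H$ be the first $B$ files. The rule never evicts a file of $H$, because any $B+1$ files include one outside $H$.

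Run the rule and any other policy from the same state on the same events, with caches $S_t$ and $S'_t$. A request for $m\in H$ leaves $m$ in the rule's cache, and an expiry of $m$ removes it from both caches. Hence $S'_t\cap H\subseteq S_t$ at all times, and

$$w(H\setminus S_t)\le w(M\setminus S'_t).$$

Also $w(M\setminus H)\le w(M\setminus S'_t)$, since $|S'_t|\le B$. Adding these inequalities gives

$$w(M\setminus S_t)\le2\,w(M\setminus S'_t).$$

Given the past, the expected cost of the next event at a cache $S$ is $w(M\setminus S)/\nu$. The cost at time $0$ is the same for both policies. Taking expectations and summing over $t$ proves the bound for every horizon, and hence for the average cost.

**Tightness.** Take $B=1$ and two files with

$$(\mu_1,\lambda_1,\lambda_2,\mu_2)=(1,\varepsilon,\varepsilon^2,\varepsilon^3),$$

and choose the costs so that $w_1=1+\varepsilon$ and $w_2=1$. The rule prefers file 1. By (5), it holds each file with stationary probability at most $\varepsilon$, so its cost per unit time is at least $2(1-\varepsilon)$. Preferring file 2 costs at most $w_1+(1-q_2)\le1+2\varepsilon$. The ratio of these bounds tends to $2$ as $\varepsilon\to0$. A smaller constant valid for all finite horizons would also be valid for the average cost, so none exists in either case. ∎
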